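# Patient Gates: What Active Acquisition Is Worth in Safe Human–AI Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A human–AI system that must be safe at every step has two reasons to consult a human: the model is unsure about the present input, or the answer would help on later inputs. We determine how much the second reason can be worth. We compare the best querying policy at risk tolerance $\epsilon$ with the best policy that selects inputs by posterior confidence alone, at tolerance $\kappa\epsilon$. For every noninteger $\kappa>1$, the worst-case ratio of their query counts is $\epsilon^{-1/\lfloor\kappa\rfloor}$ up to logarithmic factors. The upper bound is attained by STAIR (**s**taged **t**hresholds with **a**udits and **i**rreversible **r**elease), which is safe under every data distribution and needs no look-ahead or policy replay. Its guarantee holds for every prior and horizon, has no dependence on model complexity, and extends to competitors that receive all past labels for free. At equal tolerances the worst-case ratio is unbounded. Even so, for every prior and horizon $T$, its geometric mean over tolerances is $O(\log^4T)$.

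## 1 Introduction

Zhang et al. (2026) pose human–AI collaboration as an end-to-end problem: minimize the number of human queries while keeping the error probability of every decision below a tolerance. Their CARE pipeline escalates through two channels. A confidence gate protects the current decision, and an acquisition module, Active Max, buys labels in the hope of reducing later escalations. They give no bound on the benefit of the second channel, and their experiments run without it.

The two channels differ greatly in difficulty. A gate only ranks inputs by confidence, whereas optimal acquisition must plan over future posteriors. We therefore ask: *how many human queries can any acquisition strategy save over confidence gating?*

Our contributions are:

- We identify the exchange rate between tolerance and acquisition. A $k$-fold tolerance, plus any fixed slack, limits the value of acquisition to $\tilde O(\epsilon^{-1/k})$. The exponent does not improve before the next integer (Section 2).
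- We give a confidence gate that attains this rate for every prior and is safe without model assumptions. At a typical tolerance it is within polylogarithmic factors of optimal with no extra risk (Section 3).
- We construct matching models in which acquisition captures the full value of free labels, up to logarithms, while confidence and one-step look-ahead miss it (Section 4).

### 1.1 Related work

**Safe escalation.** CARE and the betting method of Yu et al. (2026) control risk when labels arrive only through escalation. Neither compares its query count with that of the best learning policy. Gangrade et al. (2021) bound excess abstentions relative to a fixed error-free selective classifier. The staged structure of STAIR comes from threshold-based auto-labeling, whose validation cost was studied by Vishwakarma et al. (2023). Our contribution is its schedule and its competitive analysis.

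**Competitive active learning.** Querying by confidence is uncertainty sampling (Lewis and Gale, 1994). The closest general guarantees concern pool-based learning. Greedy splitting is within $O(\log|\mathcal H|)$ of optimal on a finite noiseless class $\mathcal H$ (Dasgupta, 2004). Price and Zhou (2023) obtain this overhead under agnostic noise, with constant-factor error inflation and a query distribution that thresholds uncertainty. For linear models, Mussmann (2026) gives the approximation ratio of myopic design, and Cui et al. (2026) compare myopic and optimized streaming schedules. Our problem is different because a safe competitor must keep paying for review while it waits for informative inputs. This permits ratios that do not grow with the size of the model.

**Proof techniques.** Comparing algorithms under unequal constraints is resource augmentation (Sleator and Tarjan, 1985). Our passage to typical tolerances follows loose competitiveness (Young, 2002). The upper bound encodes a competitor by a mistake pattern, in the spirit of Ben-David et al. (2009), and applies an Occam union bound (Blumer et al., 1987). The lower bound uses a tree version of soft covering (Wyner, 1975; Cuff, 2016).

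### 1.2 Problem setup

A *model* consists of an input law $P_X$ and a prior on a human preference $H$. Given $H$, the pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim P_X$ and $Y_t\sim\operatorname{Bern}(p_H(X_t))$. This is the setting of the risk decomposition in Zhang et al., and it includes their Gaussian-process prior on the human–AI residual.

Each input carries an independent uniform mark, used for randomization and tie-breaking. A *rule* maps marked inputs to $\{0,1,\bot\}$. The value $\bot$ means escalation, which reveals $Y_t$ and makes the decision $\hat Y_t$ correct. The *risk* of a rule $\psi$ is $P(\psi(X)=1-Y)$.

A *policy* chooses each rule from its history, and may know the model and the horizon $T$. It is **$\epsilon$-safe** if $P(\hat Y_t\ne Y_t)\le\epsilon$ for all $t\le T$ under *every* i.i.d. data law. Its **cost** is its expected number of escalations up to $T$ under the model.

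Let $p_t(x)$ be the posterior mean of $p_H(x)$ given the labels revealed before step $t$, with $p_t\equiv1/2$ on histories that the model excludes. Define the prediction, confidence and posterior error by
$$f_t=\mathbf 1\{p_t\ge1/2\},\qquad c_t=\max\{p_t,1-p_t\},\qquad e_t=1-c_t.$$
Let $\pi_t(x)$ be the probability, over its mark, that $x$ is escalated at step $t$. A policy is **confidence-driven** if
$$c_s(x)>c_s(x')\ \text{ for all } s\le t\quad\Longrightarrow\quad\pi_t(x)\le\pi_t(x').\tag{1}$$
This allows adaptive thresholds, frozen earlier models and uniform audits.

We compare three optimal costs, $N^{\rm conf}_\epsilon\ge N^{\rm act}_\epsilon\ge N^{\rm free}_\epsilon$. They are the infima over $\epsilon$-safe policies that are, respectively, confidence-driven, unrestricted, and unrestricted with every $Y_t$ revealed for free after decision $t$. The letter $C$ denotes a universal constant that may change between lines.

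## 2 Fair Exchange: Trading tolerance for human queries

Define the worst-case values of acquisition and of free feedback by
$$V_{\rm act}(\kappa,\epsilon)=\sup\frac{N^{\rm conf}_{\kappa\epsilon}}{N^{\rm act}_\epsilon},\qquad V_{\rm free}(\kappa,\epsilon)=\sup\frac{N^{\rm act}_{\kappa\epsilon}}{N^{\rm free}_\epsilon},$$
where the suprema range over all models and horizons. Some inflation $\kappa>1$ is needed for a finite answer.

**Proposition 1 (Equal tolerances).** $V_{\rm act}(1,\epsilon)=\infty$ for every $\epsilon\le1/8$.

**Theorem 1 (Exchange rate).** Fix a noninteger $\kappa>1$. There are constants $a_\kappa,A_\kappa>0$ such that, for all sufficiently small $\epsilon$ and both $V\in\{V_{\rm act},V_{\rm free}\}$,
$$a_\kappa\,\frac{\epsilon^{-1/\lfloor\kappa\rfloor}}{\ln^2(1/\epsilon)}\ \le\ V(\kappa,\epsilon)\ \le\ A_\kappa\,\epsilon^{-1/\lfloor\kappa\rfloor}\ln(1/\epsilon).$$
If instead $\kappa\ge1$ varies with $\epsilon$, then $V(\kappa,\epsilon)$ is bounded by a polynomial in $\ln(1/\epsilon)$ if and only if $\kappa=\Omega\big(\ln(1/\epsilon)/\ln\ln(1/\epsilon)\big)$.

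Thus relaxing a gate's tolerance from $1.1\epsilon$ to $1.9\epsilon$ leaves the exponent at $1$, while relaxing it to $2.1\epsilon$ halves the exponent. Appendix C proves Proposition 1 and derives Theorem 1 from the explicit bounds of the next two sections.

## 3 Patient Gates: Staged release on confidence

The obvious gate escalates just enough to meet the tolerance. It can be arbitrarily inefficient.

**Example.** Let $\kappa\ge1$ and $4\kappa\epsilon\le1$. One input has mass $\epsilon$ and fair-coin labels. A second has mass $(4\kappa-1)\epsilon$ and a fixed unknown label, equal to $1$ with prior probability $1/4$. All other inputs have label $0$. The smallest gate with posterior risk at most $\kappa\epsilon$ escalates the coin half the time. It learns nothing and costs $\epsilon T/2$. Learning the second label and validating the result is $\epsilon$-safe and costs $o(T)$ (Lemma 4).

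STAIR instead spends its tolerance in $k$ installments.

**Initialization.** Fix $\epsilon\in(0,1/8]$, an integer $k\ge1$ and a slack $\eta\in(0,1]$. Set
$$\rho=(\eta\epsilon)^{1/k},\qquad\gamma=\eta^2\epsilon/56,$$
and let $S_0$ be the whole input space. Throughout stage $j\in\{1,\dots,k\}$, STAIR escalates exactly the inputs in a region $S_{j-1}$ of mass $\rho^{j-1}$. Elsewhere it uses predictions frozen in earlier stages. Every revealed label updates the posterior.

**Proposal: a model-aware trigger.** Consider a step $t$ of stage $j$ at which no audit is running. For $j<k$, let $S$ be the least confident part of $S_{j-1}$ of mass $\rho^j$. For $j=k$, let $S=\varnothing$. Compute the posterior risk of releasing the *band* $S_{j-1}\setminus S$:
$$\beta_t=\int_{S_{j-1}\setminus S}e_t\,dP_X.$$
If $\beta_t>(1+3\eta)\epsilon$, the step is *idle* and the stage continues. Otherwise an audit of the pair $(S,f_t)$ begins.

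**Audit: a model-agnostic check.** The $i$th audit of a stage lasts $v_i=\lceil\gamma^{-1}\ln(2^i/(\eta\epsilon))\rceil$ steps. It passes if the frozen $f_t$ makes at most $(1+5\eta)\epsilon v_i$ errors on inputs in the band. These errors are observed because the band is still escalated. After a pass, STAIR releases the band permanently to $f_t$, sets $S_j=S$, and ends the stage. After stage $k$ it makes no more queries.

**Theorem 2 (Competitive safe escalation).** STAIR is confidence-driven and $k(1+7\eta)\epsilon$-safe. For every model and horizon, its cost is at most
$$Ck^2\eta^{-5}\,\epsilon^{-1/k}\ln(1/\epsilon)\;N^{\rm free}_\epsilon.$$

The proof is in Appendix A. Its main idea is that a safe gate already knows most of the labels it skips. What a competitor learns in $u$ steps is determined by the gate's own history and the locations of about $k\epsilon u$ mistakes. Whenever the competitor can release a band and the gate cannot, the gate gains information about those locations at a rate of order $\epsilon$. It therefore catches up in $\tilde O(ku)$ steps.

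Averaging over tolerances removes the inflation.

**Corollary 1 (Typical tolerances).** Fix any model and $T\ge64$. Let $G_\epsilon$ be the cost of the $\epsilon$-safe policy obtained by running STAIR with $k=\lceil\ln T\rceil$, $\eta=1$ and base tolerance $\epsilon/(8k)$. If $\epsilon$ is log-uniform on $[1/T,1/8]$, then
$$\exp\Big(\mathbb E_\epsilon\ln\frac{G_\epsilon}{N^{\rm free}_\epsilon}\Big)\le C\ln^4T.$$

## 4 Hidden Keys: Models in which acquisition matters

**Theorem 3 (Lower bound).** Let $k\ge1$ be an integer, $\eta\in(0,1/6]$, $\epsilon\le2^{-k-3}$ and $\kappa=(k+1)(1-3\eta)$. Then
$$\min\{V_{\rm act}(\kappa,\epsilon),\,V_{\rm free}(\kappa,\epsilon)\}\ \ge\ \frac{\eta^2\,\epsilon^{-1/k}}{2000\ln^2(1/\epsilon)}.$$

The proof, in Appendix B, combines two mechanisms.

**Reusing the tolerance.** There are $k$ learnable regions, called *covers*, and one region of pure noise. Each carries risk about $\epsilon$, and their masses decrease by a factor $B\approx\epsilon^{-1/k}$. With free feedback, a policy spends its tolerance on the largest cover, learns that cover, and then moves the same tolerance to the next. A policy that cannot afford to learn any cover needs about $k+1$ tolerances before it can stop asking.

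**Replacing free labels by keys.** Each cover's labels are determined by a secret, which can also be read from a ladder of auxiliary inputs. Each rung reveals where the informative inputs of the next rung lie. The density of positive labels among those inputs doubles from rung to rung. Climbing the ladder takes about $1/B$ times as many queries as sampling the cover, up to logarithms. However, the model starts out more confident on every rung than on the cover, so a confidence-driven policy cannot climb without also paying for the cover.

**Remark (One-step look-ahead).** The construction also defeats Active Max, when it is run with exact posteriors, a threshold common to all inputs, and fixed smoothing functions whose confidence functional is Lipschitz in $L^1(P_X)$. See Step 3 of Appendix B.

## 5 Conclusion

Under per-step safety, the worst-case value of active acquisition is governed by the integer part of the tolerance inflation, and it matches the worst-case value of free labels up to logarithms. For any fixed model and horizon, a staged confidence gate is near-optimal at typical tolerances.

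The efficiency guarantees assume exact posteriors and a known $P_X$, while safety needs neither. We have not optimized constants or run experiments. A factor $\ln^3(1/\epsilon)$ separates the bounds in Theorem 1. At integers $\kappa\ge2$, our results place the exponent between $1/\kappa$ and $1/(\kappa-1)$ without determining it.

## A Extended analysis of staged release

We prove Theorem 2. Run STAIR on an infinite stream, and let $\mathcal G_t$ be its history through step $t$. Escalation depends only on observed data and $P_X$ does not depend on $H$. Hence, under the model, $P(Y_t=1\mid\mathcal G_{t-1},X_t)=p_t(X_t)$.

We use the martingale form of the Chernoff bound. Consider adapted binary variables and a predictable selection of steps on which their conditional means are at least $p$. For $q<p$, the probability that $n$ steps are selected and the first $n$ have average at most $q$ is at most
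$$\exp\!\Big(-\frac{n(p-q)^2}{2\max\{p,q\}}\Big).\tag{2}$$
The same bound holds for conditional means at most $p$ and an average at least $q>p$. If $p,q\le7\epsilon$ and $|p-q|\ge\eta\epsilon/2$, then (2) is at most $e^{-\gamma n}$.

### Step 1. Safety

Each $S_j$ is an intersection of sublevel sets of past confidences, with ties broken by marks. This gives (1).

Fix any i.i.d. law. The *error mass* of a band is the probability that an input falls in the band and its frozen prediction is wrong. By (2), a band with error mass above $(1+6\eta)\epsilon$ passes the $i$th audit with probability at most $\eta\epsilon2^{-i}$. So with probability at least $1-k\eta\epsilon$, no such band is ever released.

Let $r_\infty\le1$ be the total error mass of all bands ever released. For every $t$,
$$P(\hat Y_t\ne Y_t)\le\mathbb E r_\infty\le k(1+7\eta)\epsilon\le8k\epsilon.\tag{3}$$

### Step 2. Catching up with a short description

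Now work under the model and fix a stage $j$. Call a rule *good* if it escalates mass at most $\rho^j$ and its risk given $H$ is at most $(1+\eta)\epsilon$.

**Lemma 1.** For each $w$ in a countable set, let $\tau_w$ be a $(\mathcal G_t)$-stopping time and let $\psi_w$ be a rule determined by $\mathcal G_{\tau_w}$. Let $K_w$ count the idle steps of stage $j$ after $\tau_w$. Suppose that $\sum_we^{-\ell(w)}\le1$. If $W$ is any random index such that $\psi_W$ is good on an event $E$, then
$$\gamma\,\mathbb E[K_W;E]\le\mathbb E[\ell(W);E]+2.$$

*Proof.* Fix $w$. On idle steps of stage $j$ after $\tau_w$, let
$$I_t=\mathbf 1\{X_t\in S_{j-1},\ \psi_w(X_t)=1-Y_t\}.$$
This variable is $\mathcal G_t$-measurable, since $S_{j-1}$ is escalated. If $\psi_w$ escalates mass at most $\rho^j$, then
$$\mathbb E[I_t\mid\mathcal G_{t-1}]\ \ge\int_{S_{j-1}\cap\{\psi_w\ne\bot\}}e_t\,dP_X\ \ge\ \beta_t-\eta\epsilon\ >\ (1+2\eta)\epsilon.$$
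For $j<k$, the middle inequality holds because the proposed set $S$ maximizes $\int e_t$ among subsets of $S_{j-1}$ of mass at most $\rho^j$. For $j=k$, it holds because $\rho^k=\eta\epsilon$.

If $\psi_w$ is good, we also have $\mathbb E[I_t\mid\mathcal G_{t-1},H]\le(1+\eta)\epsilon$. Apply (2) with $q=(1+3\eta/2)\epsilon$ twice: to the lower tail in the filtration $(\mathcal G_t)$, and to the upper tail in the filtration enlarged by $H$. In each case the required condition on $\psi_w$ is known at time $\tau_w$. We obtain
$$P(\psi_w\text{ is good},\ K_w\ge n)\le2e^{-\gamma n}.$$
A union bound gives $P(E,\ \gamma K_W-\ell(W)\ge z)\le2e^{-z}$ for $z>0$. Integrating over $z$ proves the claim. ∎

### Step 3. Describing the competitor

Take an $\epsilon$-safe free-feedback policy of cost $N$. Its rule at step $u$ is a function $\Psi_u$ of $u-1$ labeled, marked inputs. Let $U=U(H)$ be the first $u\le T$ at which its escalation probability given $H$ is at most $\eta\rho^j/4$. Put $U=T+1$ if there is none. Each earlier step contributes more than $\eta\rho^j/4$ to its cost given $H$, so
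$$\mathbb EU\le1+\frac{4N}{\eta\rho^j}.\tag{4}$$

Suppose that stage $j$ starts after step $\sigma<\infty$ and that $U\le T$. Split the subsequent stream into blocks of length $U$, and apply $\Psi_U$ to the first $U-1$ true pairs of each block. Given $(H,\mathcal G_\sigma)$, the resulting rules are i.i.d. By Markov's inequality, each is good with probability at least
$$1-\frac1{1+\eta}-\frac\eta4\ \ge\ \frac\eta4.$$
The index $J$ of the first good block therefore has conditional mean at most $4/\eta$.

We describe this rule using STAIR's history. Let $w=(u,i,z)$, where $u\le T$, $i\ge1$ and $z\in\{0,1\}^u$. Set $\tau_w=\sigma+iu$. Define $\psi_w$ by applying $\Psi_u$ to the $i$th block of length $u$, using as labels STAIR's decisions flipped at the ones of $z$. Write $|z|$ for the number of ones, and choose
$$e^{-\ell(w)}=\epsilon(1-\epsilon)^{u-1}\cdot2^{-i}\cdot\epsilon^{|z|}(1-\epsilon)^{u-|z|}.$$
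These weights sum to at most one, and
$$\ell(w)\le(1+|z|)\ln(1/\epsilon)+4\epsilon u+i.\tag{5}$$

Let $E$ be the event that the stage starts, $U\le T$, and the stage is still running at the end of block $J$. On $E$, put $W=(U,J,Z)$, where $Z$ records STAIR's actual mistakes in that block. Then $\psi_W$ is good.

Let $r\le r_\infty$ be the error mass of the bands released before stage $j$. On $E$, $|Z|$ is at most the number of errors on those bands during blocks $1,\dots,J$. By Wald's identity, this number has mean at most $4Ur/\eta$ given $(H,\mathcal G_\sigma)$. Inequality (3) holds given $H$, and $U$ is a function of $H$. Hence
$$\mathbb E[|Z|;E]\le32k\epsilon\,\mathbb EU/\eta.\tag{6}$$

The number of idle steps of stage $j$ up to time $T$ is at most $JU+K_W\mathbf 1_E$ if $U\le T$, and at most $U$ otherwise. Lemma 1, (5) and (6) bound its mean by
$$Ck\eta^{-3}\ln(1/\epsilon)\,(\mathbb EU+1/\epsilon).\tag{7}$$

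### Step 4. Counting queries

When an audit begins, the posterior mean of the band's error mass is $\beta_t\le(1+3\eta)\epsilon$. By Markov's inequality, that mass is at most $(1+4\eta)\epsilon$ with posterior probability at least $\eta/5$. In that case the audit passes with probability at least $1/2$, by (2). The expected number of audit steps in a stage is therefore at most
$$\sum_{i\ge1}(1-\eta/10)^{i-1}v_i\le C\eta^{-4}\epsilon^{-1}\ln(1/\epsilon).\tag{8}$$

Each step of stage $j$ is escalated with conditional probability $\rho^{j-1}$. Multiply (7) and (8) by $\rho^{j-1}$, use (4), and sum over stages. This gives
$$\text{cost of STAIR}\le Ck^2\eta^{-4}\ln(1/\epsilon)\,(N/\rho+1/\epsilon).\tag{9}$$
The next lemma absorbs the additive term.

**Lemma 2.** For $\epsilon\le1/8$, $N^{\rm free}_\epsilon\ge\frac12\min\{T,1/(16\epsilon)\}$.

*Proof.* Fix $H$, and form another law by flipping each label independently with probability $4\epsilon$. Under this law, every unescalated decision errs with conditional probability at least $4\epsilon$. A safe policy must therefore escalate with probability at least $3/4$ at each step. The two laws of the history before step $t$ differ by at most $4\epsilon(t-1)$ in total variation. So, given $H$, the policy escalates with probability at least $1/2$ whenever $t-1\le1/(16\epsilon)$. ∎

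If $T\le1/(16\epsilon)$, STAIR costs at most $T\le2N$. Otherwise $1/\epsilon\le32N$. Since $1/\rho\le\eta^{-1}\epsilon^{-1/k}$, taking the infimum over competitors in (9) proves Theorem 2. ∎

## B Extended analysis of hidden keys

We prove Theorem 3. Asymptotic notation refers to an integer $n\to\infty$ with $k,\eta,\epsilon$ fixed, and is uniform over policies. Let $h$ be the binary entropy in nats.

### Step 1. The model

Set
$$B=(8\epsilon)^{-1/k}\ge2,\qquad L=\lceil\log_2B\rceil,\qquad a=(1-2\eta)\epsilon,\qquad T=\lceil n/\epsilon\rceil,$$
$$\theta_j=\tfrac12B^{\,j-k-1},\qquad m_j=a/\theta_j\qquad(1\le j\le k+1).$$
For $j\le k$ we have $4\epsilon\le\theta_j\le1/(2B)$ and $m_{j+1}=m_j/B$.

There are $k$ disjoint *vaults*. Vault $j$ has $L+1$ levels, each consisting of $n^3$ equally likely points.

| Level | Mass | Base rate |
|---|---|---|
| Rung $\ell\in\{1,\dots,L\}$ | $\eta m_j2^{\ell-L}$ | $\theta_j/2$ |
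| Cover, $\ell=L+1$ | $m_j$ | $\theta_j$ |

A *noise point* has mass $m_{k+1}=2a$ and fair-coin labels. Since $m_1\le1/4$, these masses total at most $2/3$. The remaining mass lies on a *trivial point* with label $0$.

Let $d_{j,\ell}=nh(\theta_j)2^{\ell-L-1}$. Fix a vault and drop $j$. Build a tree of depth $L$ in which each node of depth $\ell-1$ has $\lceil e^{4d_\ell}\rceil$ children. A node $v$ of depth $\ell\ge1$ carries two tables, with all entries drawn independently:

- a *signal* $s_v$ on rung $\ell$, with $\operatorname{Bern}(\phi_\ell)$ entries, where $\phi_\ell=\theta2^{\ell-2}\le1/4$;
- a *mask* $g_v$ on level $\ell+1$, with $\operatorname{Bern}(2^{-\ell})$ entries if $\ell<L$ and $\operatorname{Bern}(\theta)$ entries if $\ell=L$.

The root's mask is identically one on rung $1$. A path $v_0,\dots,v_L$ from the root labels rung $\ell$ by $g_{v_{\ell-1}}s_{v_\ell}$ and labels the cover by $g_{v_L}$.

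The tables will be fixed and public. The preference $H$ consists of an independent uniform path in each vault.

### Step 2. Small datasets have almost no predictive value

Consider a labeled set $D$ of distinct points in one vault. Let $P_\ell$ be the probability of its level-$\ell$ labels under independent draws at the base rate. Call $-\ln P_\ell$ the *surprisal* of level $\ell$. Call $D$ *small* if $-\ln P_\ell\le d_\ell$ for every $\ell$.

**Lemma 3.** For large $n$, the tables can be chosen so that:

1. Uniformly over small $D$, the prior probability of its labels is $(1+o(1))\prod_\ell P_\ell$.
2. Uniformly, every mask and every path's labeling of each level has $1+o(1)$ times its expected density.
3. Distinct siblings of depth $\ell$ induce labelings that differ on at least a fraction $\theta/2$ of rung $\ell$. Distinct leaves differ on at least a fraction $\theta$ of the cover.

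*Proof.* The expected fractions in (3) are $\theta(1-\phi_\ell)\ge3\theta/4$ and $2\theta(1-\theta)\ge3\theta/2$. There are $e^{O(n)}$ pairs of nodes and $n^3$ points per level. Hoeffding's inequality and a union bound give (2) and (3) with probability $1-o(1)$.

For (1), fix a small $D$. For a node $v$ of depth $\ell$, define three quantities.

- For $\ell<L$, $A(v)$ is $P_{\ell+1}^{-1}$ times the probability that $g_vs$ matches $D$ on level $\ell+1$, for a fresh signal $s$. For a leaf, $A(v)=P_{L+1}^{-1}\mathbf 1\{g_v\text{ matches }D\text{ on the cover}\}$.
- If $v$ has parent $w$, then $I(v)=P_\ell^{-1}\mathbf 1\{g_ws_v\text{ matches }D\text{ on rung }\ell\}$.
- $Z(v)$ is the fraction of paths through $v$ that match $D$ on all levels $i>\ell$, divided by $\prod_{i>\ell}P_i$.

Then $\mathbb EA(v)=1$, $A(\text{root})=1$, and $Z=A$ at the leaves. Also, $Z(w)$ is the average of $I(v)Z(v)$ over the children $v$ of $w$.

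Condition on $g_w$, where $w$ has depth $\ell-1$. Over its children, each of the families $I(v)$ and $I(v)A(v)$ is i.i.d. with mean $A(w)$. Their values lie in $[0,e^{3d_\ell}]$, because $d_\ell+d_{\ell+1}=3d_\ell$. By Bernstein's inequality, both averages are within $(1+A(w))/n$ of $A(w)$, except with probability at most
$$4\exp\big(-e^{d_\ell}/(3n^2)\big).$$
Small sets have $O(n)$ points, so there are $e^{O(n\log n)}$ of them. Since $d_\ell=\Omega(n)$, these estimates hold for all nodes and all small sets with probability $1-o(1)$.

Work on this event. Suppose that $|Z(v)-A(v)|\le\zeta(1+A(v))$ for every child $v$ of $w$. Both averages are at most $2(1+A(w))$, so
$$|Z(w)-A(w)|\le(1/n+4\zeta)(1+A(w)).$$
Induction from the leaves gives $|Z(\text{root})-1|\le2\cdot4^L/n$, which proves (1). ∎

### Step 3. Confidence-driven policies cost at least $\eta n/4$

Take a confidence-driven, $\kappa\epsilon$-safe policy of cost $N$. Let $q_t$ be its escalation probability at step $t$ given the history. Then $Q=\sum_{t\le T}q_t$ has mean $N$.

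Call a step *quiet* if, on every level of every vault, the distinct labeled points revealed earlier have surprisal at most $d_{j,\ell}/2$. Quiet steps form an initial segment. At a quiet step, adding one or two labeled points leaves each vault's dataset small. By Lemma 3, uniformly over unrevealed vault points $x$,
$$p_t(x)=(1+o(1))\times\text{the base rate of }x.\tag{10}$$
Revealed points make up an $O(n^{-2})$ fraction of each level.

By (10), at a quiet step every unrevealed rung point has always had higher confidence than every unrevealed cover point of its vault. Condition (1) therefore gives, on these rung points,
$$\pi_t(x)\le q_t/m_j+o(1).\tag{11}$$
The conditional probability of revealing a new point on level $\ell$ is thus at most $2^{\ell-L-1}q_t+o(1)$. For rungs this uses $\eta\le1/2$, and for the cover it is immediate.

By (10), a new label has expected surprisal at most $h(\theta_j)+o(1)$. So at a quiet step, the expected increase in the surprisal of level $(j,\ell)$ is at most
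$$d_{j,\ell}\,q_t/n+o(1).$$
The increments are bounded and $T=O(n)$. By Azuma's inequality, with probability $1-o(1)$, every level gains at most $d_{j,\ell}Q/n+o(n)$ over the quiet steps. On this event, a nonquiet step up to $T$ forces $Q\ge n/3$. Markov's inequality yields
$$P(\text{all }T\text{ steps are quiet})\ge1-3N/n-o(1).$$

At a quiet step, the $k$ covers and the noise point contribute $(k+1)a-o(1)$ to $\int e_t\,dP_X$. Escalation removes at most $q_t/2$ of this error. Averaging the safety constraints over $t$ gives
$$\kappa\epsilon\ \ge\ (k+1)a\,(1-3N/n)-\frac N{2T}-o(1).$$
Dividing by $(k+1)\epsilon$ gives $1-3\eta\ge1-2\eta-\frac{13N}{4n}-o(1)$. Hence, for large $n$,
$$N\ge\eta n/4.\tag{12}$$

This argument uses (1) only through (11), which justifies the remark in Section 4. At a quiet step, one more label changes $c_t$ by $o(1)$ in $L^1(P_X)$. The look-ahead gain of Active Max is then $o(1)$. Its escalation probability is within $o(1)$ of a nonincreasing function of confidence, so (11) holds.

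### Step 4. An active policy climbs the ladders

**Lemma 4.** Let $T=O(n)$ and fix $\delta>0$. Suppose a policy uses a bounded number of rules in sequence, each for a prescribed number of steps. Suppose that, under the model, all these rules have risk at most $\epsilon-\delta$ given $H$, with probability $1-o(1)$. For large $n$, the policy can be made $\epsilon$-safe at additional cost $o(n)$.

*Proof.* Before using a rule, escalate $\lceil\sqrt n\rceil$ fresh inputs. If the rule's empirical risk exceeds $\epsilon-2\delta/3$, escalate forever. By Hoeffding's inequality, uniformly over all laws, the probability of ever using a rule with risk above $\epsilon-\delta/3$ is $o(1)$. This gives safety. Under the model, all tests pass with probability $1-o(1)$, so the additional cost is $O(\sqrt n)+o(T)$. ∎

The active policy has $k$ phases. In phase $j$ it uses the decoded labels on earlier vaults, and it escalates all later vaults and the noise point. It always predicts $0$ on the trivial point.

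Within phase $j$, it spends $\Delta_j=\lceil5nh(\theta_j)/(\eta a)\rceil$ steps on each rung $\ell=1,\dots,L$ in turn. Having decoded $v_{\ell-1}$, it escalates the points of rung $\ell$ where $g_{v_{\ell-1}}=1$, and predicts $0$ on the rest of vault $j$. It then selects a child consistent with the observed labels, or an arbitrary child if there is none. After phase $k$ it stops escalating and predicts $0$ on the noise point.

*Decoding.* Siblings disagree only on escalated points. By Lemma 3, each step eliminates a given wrong child with probability at least $\eta a2^{\ell-L-1}$. Some wrong child survives with probability at most $2e^{4d_{j,\ell}}e^{-5d_{j,\ell}}=o(1)$.

*Risk.* Assume all decoding is correct. In phase $j$, errors occur only on positive labels of vault $j$. For large $n$, their mass is at most
$$(1+o(1))(1+\eta)a\le(1-\eta)\epsilon.$$
After phase $k$ the risk is $a$. So Lemma 4 applies.

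*Cost.* Later vaults and the noise point have total mass at most $3m_{j+1}$. The escalated part of the current rung has mass $(1+o(1))\,2\eta m_j2^{-L}\le m_{j+1}$. We also have
$$h(\theta_j)/\theta_j\le\ln(e/\theta_j)\le\ln(1/\epsilon),\qquad kL\le3\ln(1/\epsilon).$$
For large $n$, it follows that
$$N^{\rm act}_\epsilon\le\sum_{j=1}^k4m_{j+1}L\Delta_j+o(n)\le\frac{61\,n\ln^2(1/\epsilon)}{\eta B}.\tag{13}$$
Dividing (12) by (13) and using $B\ge\epsilon^{-1/k}/8$ proves the bound on $V_{\rm act}$.

### Step 5. Free feedback

Keep the same trees, but move the mass of all rungs to the trivial point. Step 3 no longer needs (11), so (12) holds for every $\kappa\epsilon$-safe policy without free feedback.

A free-feedback policy runs the same phases, except that in phase $j$ it simply observes cover $j$ for $\Delta_j$ steps and selects a consistent leaf. There are at most $2^Le^{4nh(\theta_j)}$ leaves. By Lemma 3, each wrong leaf is eliminated with probability at least $a$ per step. Decoding therefore succeeds with probability $1-o(1)$. The risk and cost estimates of Step 4 still apply, so the right side of (13) bounds $N^{\rm free}_\epsilon$. This proves the bound on $V_{\rm free}$, and with it Theorem 3. ∎

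## C Extended analysis of the exchange rate

### C.1 Proof of Proposition 1

Fix $0<\delta\le\epsilon/2$, and let $T=\lceil\epsilon n/\delta^2\rceil$. Take a fair-coin point of mass $2(\epsilon-\delta)$. Add $n$ equally likely points of total mass $8\delta$, whose fixed labels are independent $\operatorname{Bern}(1/4)$ under the prior. Put the remaining mass on a trivial point.

A confidence-driven policy escalates the coin with at least the probability that it escalates any unrevealed point. If its cost is $N$, it therefore reveals at most $8\delta N/\epsilon$ of the $n$ points in expectation. Averaging its safety constraints gives
$$\epsilon\ \ge\ \epsilon-\delta+2\delta\Big(1-\frac{8\delta N}{\epsilon n}\Big)-\frac N{2T},$$
so $N\ge\epsilon n/(17\delta)$.

An active policy escalates only the $n$ points for $\lceil n/\delta\rceil$ steps, and then stops. The expected unrevealed fraction is at most $e^{-8}$. By the bounded-differences inequality, this fraction is at most $1/16$ with probability $1-o(1)$. Both rules then have risk at most $\epsilon-\delta/2$, and Lemma 4 gives $N^{\rm act}_\epsilon\le8n+o(n)$. Let $n\to\infty$ and then $\delta\to0$. ∎

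### C.2 Proof of Theorem 1

Both values are nonincreasing in $\kappa$, and both are at most $\sup N^{\rm conf}_{\kappa\epsilon}/N^{\rm free}_\epsilon$. Put $k=\lfloor\kappa\rfloor$. Theorem 2 with $\eta=(\kappa/k-1)/7$ gives the upper bound. Theorem 3 with $\eta=(1-\kappa/(k+1))/3$ gives the lower bound.

For the last claim, write $\lambda=\ln(1/\epsilon)$. If $\kappa=\Omega(\lambda/\ln\lambda)$, Theorem 2 with $\eta=1$ and $k=\min\{\lfloor\kappa/8\rfloor,\lceil\lambda\rceil\}$ gives $V\le\lambda^{O(1)}$. Otherwise $\kappa=o(\lambda/\ln\lambda)$ along a sequence $\epsilon\to0$. On that sequence, Theorem 3 with $\eta=1/6$ and $k=\lceil2\kappa\rceil$ gives $V\ge\lambda^{\omega(1)}$. ∎

### C.3 Proof of Corollary 1

Theorem 2 gives $G_\epsilon\le C(\ln T)^3\,N^{\rm free}_{\epsilon/(8k)}$ for $\epsilon\in[1/T,1/8]$. The function $F(s)=\ln N^{\rm free}_{e^{-s}}$ is nondecreasing. By Lemma 2, it lies in $[\ln\frac14,\ln T]$ for $s\ge\ln8$. With $b=\ln(8k)$,
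$$\int_{\ln8}^{\ln T}\big(F(s+b)-F(s)\big)\,ds=\int_0^b\big(F(\ln T+s)-F(\ln8+s)\big)\,ds\le b\ln(4T).$$
Dividing by $\ln(T/8)$ gives
$$\mathbb E_\epsilon\ln\big(N^{\rm free}_{\epsilon/(8k)}/N^{\rm free}_\epsilon\big)\le\ln\ln T+C.$$
Combining this with the bound on $G_\epsilon$ proves the claim. ∎
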